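# Worst-case optimal block iterations for linear systems with independently bounded blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block linear systems whose blocks are subject only to independent norm bounds or, for symmetric blocks, spectral intervals. The blocks need not commute, and they are applied to vectors in a prescribed order. For every such structure and every number of steps, an explicit semidefinite program gives the least worst-case error of all adaptive and randomized methods, the dimension being unrestricted. For a cyclic order, stationary iterations with a fixed number of stored vectors come arbitrarily close to the optimal convergence factor. If every block occurs once and is applied once per sweep, these iterations have a simple parameterized form. We find the optimal factor in closed form for sums of equally bounded blocks and of two symmetric blocks, and apply it to indefinite least squares problems.

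## 1 Introduction

Our starting point is the indefinite least squares (ILS) problem

$$\min_{x\in\mathbb R^N}(b-Ax)^TJ(b-Ax),\qquad A=\begin{pmatrix}A_1\\A_2\end{pmatrix},\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\tag{1}$$

where $A^TJA=A_1^TA_1-A_2^TA_2$ is positive definite. Block SOR methods and several block preconditioners have been designed for it; see the references in [15]. Salkuyeh [15] introduced the parameterized block splitting (PBS). He showed that its best parameter $\alpha_{opt}=2/(1+\sqrt{1-\mu})$ gives the convergence factor $1-\sqrt{1-\mu}$, where $\mu$ is the largest eigenvalue of $(A_1^TA_1)^{-1}A_2^TA_2$. Further splittings followed in [9, 10].

In such work a splitting is chosen first and tuned afterwards. One would like to know which iteration is best for a given block structure, and whether GMRES or any other adaptive method can beat it.

When the problem reduces to one matrix, polynomial approximation gives the answer. This goes back to Golub and Varga [8], Eiermann, Niethammer and Varga [7], and Nemirovsky [12]. Recently, Dereziński, Epperly and Meyer [4], Shamir [17], and Chen et al. [2] proved lower bounds for randomized methods that are sharp up to a constant factor in the number of products. When noncommuting blocks are applied separately, however, there is in general no scalar eigenvalue relation to optimize.

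In this paper we answer both questions, in the worst-case sense, for all systems of the form

$$u=Cv+f,\qquad v_j=Y_ju_j,\quad j=1,\dots,n.\tag{2}$$

Here $u,v,f$ are $n$-tuples of vectors in $\mathbb R^N$, and $C\in\mathbb R^{n\times n}$ is a known matrix of scalars. Each $Y_j$ is a specified member of the list $X_1,X_1^T,\dots,X_d,X_d^T$. Every block occurs, and repetitions are allowed. The blocks satisfy $\|X_i\|_2\le1$. Some are declared *symmetric*, the others are *general*, and nothing else is assumed about them.

A symmetric matrix with a known spectral interval has the form $c_0I-c_1X_i$. For example, a saddle point system with positive definite diagonal blocks,

$$(I-\sigma_1X_1)x+\beta X_3^Ty=g_1,\qquad-\beta X_3x+(I-\sigma_2X_2)y=g_2,$$

is of the form (2) with $u=(x,y,x,y)$. Two formulations of (1) are given in Section 5. Our results are as follows.

* For every prescribed order of products, the least worst-case squared error after $k$ steps equals the value of a semidefinite program of size linear in $k$ (Theorem 1).
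* For a cyclic order containing all the $Y_j$, the optimal convergence factor $\rho_*$ is determined by matrix inequalities for one sweep. Every factor above $\rho_*$ is achieved by a stationary iteration on $3n$ vectors. Thus inner products, unlimited memory and randomization do not improve the worst-case factor (Theorem 2).
* If each block occurs once and is applied once per sweep, one product per block suffices, and the iteration is explicit (Theorem 3).
* For sums of equally bounded blocks, and for two symmetric blocks, $\rho_*$ has a closed form (Theorem 4). With $d\ge2$ blocks it is smaller than the worst-case factor of any Krylov method for the assembled matrix. With many general blocks it exhibits square-root acceleration without symmetry.

Semidefinite programs were used to analyse first-order methods by Drori and Teboulle [6] and by Lessard, Recht and Packard [11]. Scherer and Ebenbauer [16] used them to design such methods. The form (2) is the linear fractional form of robust control; see Packard [13]. Exactly matching upper and lower bounds are known for particular nonlinear classes [5, 14, 18]. The contribution here is such a match for every structure (2) and every order. Tracking Gram matrices through a sequence of calls is an idea from quantum query complexity [1], and our proofs also use the classical Halmos dilation of a contraction.

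Throughout, scalar matrices act on tuples of vectors by linear combination, and the blocks act entrywise. For a tuple $y$ we write $\operatorname{Gram}(y)=(\langle y_i,y_j\rangle)$, $\|y\|^2=\sum_j\|y_j\|_2^2$ and $\|y\|_W=\|W^{1/2}y\|$. The semidefinite order is $\preceq$. A star denotes the adjoint for the trace inner product.

Section 2 constructs the methods, and Section 3 proves their optimality. Section 4 derives the parameterized form. Section 5 contains examples, and Section 6 concludes.

## 2 The proposed iteration methods

We call $X_i$ and $X_i^T$ *symbols*, and identify the two when $X_i$ is symmetric. Fix a sequence of symbols $Z_1,Z_2,\dots$. An *instance* consists of a dimension $N$, admissible blocks, and tuples $u,v,f$ satisfying (2).

A *method* knows the structure of (2), $N$ and $f$. At its $t$-th *call* it chooses at most $s$ vectors and receives their products with $Z_t$. The number $s$ is arbitrary but independent of $N$. The chosen vectors and the output $\hat u$ may be any measurable functions of the information received and of a random seed. Define

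$$\varepsilon_k^2=\inf_{\text{methods with }k\text{ calls}}\ \ \sup_{\text{instances with }\|u\|\le1}\mathbb E\|\hat u-u\|^2 .$$

For a symbol $Y$ let $[Y]=\{j:Y_j=Y\}$, and let $n_Y\ge0$ be its size. We write $u_Y,v_Y,f_Y$ for the corresponding subtuples, and $C_Y,I_Y$ for the corresponding rows of $C$ and of the identity. Put

$$P_Y=\begin{pmatrix}C_Y\\I_{Y^T}\end{pmatrix},\qquad Q_Y=\begin{pmatrix}I_Y\\C_{Y^T}\end{pmatrix},\qquad|x|_Y^2=\|x\|^2-\|Yx\|^2\ge0 .$$

A *state* $S=(\Sigma,(\Omega_Y))$ is a positive semidefinite block diagonal matrix. It has a block $\Sigma$ of order $n$ and a block $\Omega_Y$ of order $n_Y$ for each symbol. In the hard instances, these will be the Gram matrices of the undiscovered parts of $v$ and of auxiliary vectors representing $|u_Y|_Y$. Define

$$\mathcal P_Y(S)=P_Y\Sigma P_Y^T+\begin{pmatrix}0&0\\0&\Omega_{Y^T}\end{pmatrix},\qquad\mathcal Q_Y(S)=Q_Y\Sigma Q_Y^T+\begin{pmatrix}\Omega_Y&0\\0&0\end{pmatrix}.$$

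For general $Y$ let $\pi_Y(M)=M$. For symmetric $Y$ let $\pi_Y(M)=\frac12(M+EME)$, where $E=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. We write $S\xrightarrow{Y}S'$ for two states if, for some $\Gamma\succeq0$,

$$S'\preceq S,\qquad\pi_Y(\Gamma)\preceq\mathcal P_Y(S),\qquad\mathcal Q_Y(S')\preceq\pi_Y(\Gamma).\tag{3}$$

Two standard facts will be needed.

**Lemma 1.** *If two tuples in Euclidean spaces satisfy $\operatorname{Gram}(y)\preceq\operatorname{Gram}(x)$, there is a linear contraction $T$ with $Tx_j=y_j$ for all $j$.*

*Proof.* Map $\sum c_jx_j$ to $\sum c_jy_j$, and map the orthogonal complement of the $x_j$ to zero. ∎

**Lemma 2.** *Let $\mathcal A$ be a linear map between spaces of block diagonal symmetric matrices. If no nonzero $\Xi\succeq0$ has $\mathcal A(\Xi)\succeq0$, then $\mathcal A^*(\Theta)\prec0$ for some $\Theta\succeq0$.*

*Proof.* Strictly separate the compact convex set $\{\mathcal A(\Xi):\Xi\succeq0,\ \operatorname{tr}\Xi=1\}$ from the semidefinite cone. ∎

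Let $y$ be an unknown tuple in a space with a seminorm $|\cdot|$ given by a quadratic form. An *estimate* of $y$ with scalar matrix $L$ is a known tuple $\hat y$, regarded as an approximation to $Ly$. Its *weight* is $L^TL$ and its *error* is $\sum_i|\hat y_i-(Ly)_i|^2$. There are two basic operations.

* **Joining.** Concatenating two estimates adds their weights and their errors.
* **Reducing.** If $L'^TL'\preceq L^TL$, Lemma 1 gives $L'=TL$ with $\|T\|_2\le1$. Then $T\hat y$ is an estimate with matrix $L'$ and no larger error. In particular, an estimate of weight $W_1+W_2$ can be split into estimates of weights $W_1$ and $W_2$.

A *family of weight* $\mathcal W=(W,(\omega_Y))$ consists of the following:

* an estimate of $v$ of weight $W$, in the Euclidean norm;
* for each $Y$, an estimate of $u_Y$ of weight $\omega_Y$ in the seminorm $|\cdot|_Y$, stored together with its product with $Y$.

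The error of a family is the sum of these errors. After reduction, a family occupies at most $3n$ vectors. The next lemma describes one step of our methods.

**Lemma 3.** *Let $\mathcal N,M,M'\succeq0$ satisfy $\mathcal W\succeq\mathcal N+\mathcal P_Y^*(M)$ and $\pi_Y(M')\preceq\pi_Y(M)$. One call to $Y$, on at most $n_Y+n_{Y^T}$ vectors, turns a family of weight $\mathcal W$ into one of weight $\mathcal N+\mathcal Q_Y^*(M')$ with no larger error. All other operations are linear combinations whose coefficients do not depend on the instance.*

*Proof.* The nonzero parts of $\mathcal P_Y^*(M)$ are $W=P_Y^TMP_Y$ and $\omega_{Y^T}=M_{22}$. Those of $\mathcal Q_Y^*(M')$ are $W=Q_Y^TM'Q_Y$ and $\omega_Y=M'_{11}$.

Write $M=L^TL$, where $L=(L_1\ L_2)$ is square and $L_1$ has $n_Y$ columns. Leaving a family of weight $\mathcal N$, split off an estimate of $v$ with matrix $LP_Y$ and an estimate $\hat s$ of $u_{Y^T}$ with matrix $L_2$. Adding $L_1f_Y$ to the first gives an approximation $\hat p$ to $L_1u_Y+L_2v_{Y^T}$. Set

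$$\hat r=\hat p-Y^T\hat s,$$

which uses only a stored product, and spend the call on $Y\hat r$.

Let $g=\hat r-L_1u_Y$ and $h=\hat s-L_2u_{Y^T}$. The total error of the two estimates that were split off is the left side of

$$\|g+Y^Th\|^2+|h|_{Y^T}^2=\|g\|^2+2\langle Yg,h\rangle+\|h\|^2=\|Yg+h\|^2+|g|_Y^2.\tag{4}$$

The middle expression is a squared seminorm on pairs of vectors. Consider the tuple formed by the pairs $(u_j,0)$, $j\in[Y]$, and $(0,u_j)$, $j\in[Y^T]$. The pairs $(\hat r_i,\hat s_i)$ are an estimate of it, with weight $M$ and error (4).

We change this weight to $M'$. For general $Y$ this is a reduction. For symmetric $Y$, interchanging the entries of every pair preserves the error and changes the weight to $EME$. Join the estimate and its interchanged copy, each multiplied by $1/\sqrt2$. The result has weight $\pi_Y(M)$ and the same error. Reduce and split it into weights $\frac12M'$ and $\frac12EM'E$, interchange the entries in the second part, and join again.

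In both cases we now have pairs, again denoted $(\hat r,\hat s)$, with a matrix $L'=(L_1'\ L_2')$ satisfying $L'^TL'=M'$, and $Y\hat r$ is known. Then $Y\hat r+\hat s-L_2'f_{Y^T}$ is an estimate of $v$ with matrix $L'Q_Y$. Also $\hat r$ is an estimate of $u_Y$ of weight $M_{11}'$. Their total error is the right side of (4) for the new pairs. Joining them to the family of weight $\mathcal N$ completes the step. ∎

## 3 Optimality of the methods

Let $\Lambda=\binom CI$. Partition a matrix $G\succeq0$ of order $2n$ into blocks $G^{uu},G^{uv},G^{vu},G^{vv}$. Let $D_Y(G)$ be the principal submatrix of $G^{uu}-G^{vv}$ on $[Y]$. The Gram matrix of $(u;v)$ in any instance satisfies

$$G^{vu}_{ij}=G^{uv}_{ij}\quad\text{whenever }Y_j=Y_i^T.\tag{5}$$

We call $(G,S_0)$ a *start* if $G\succeq0$ satisfies (5), $S_0$ is a state, and

$$\Lambda\Sigma_0\Lambda^T\preceq G,\qquad\Omega_{Y,0}\preceq D_Y(G)\quad\text{for all }Y.\tag{6}$$

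The semidefinite program is

$$V_k=\max\Big\{\operatorname{tr}(C\Sigma_kC^T):\ (G,S_0)\text{ is a start},\ \operatorname{tr}G^{uu}\le1,\ S_0\xrightarrow{Z_1}S_1\xrightarrow{Z_2}\cdots\xrightarrow{Z_k}S_k\Big\}.\tag{7}$$

Its feasible set is compact. We first turn each feasible point into an instance in which information spreads slowly.

**Lemma 4.** *For every feasible point of (7) there is an instance on $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_{k+1}$, with $\dim\mathcal H_t=2n$ and $\operatorname{Gram}(u;v)=G$, that has the following properties. With $\mathcal K_t=\mathcal H_0\oplus\dots\oplus\mathcal H_t$,*

$$f_j\in\mathcal K_0\quad(1\le j\le n),\qquad Z_t\mathcal K_{t-1}\subseteq\mathcal K_t\quad(1\le t\le k),$$

*and the component of $u$ in $\mathcal H_{k+1}$ has squared norm $\operatorname{tr}(C\Sigma_kC^T)$.*

*Proof.* **The vectors.** Put $S_{k+1}=0$. By the $t$-th *tail* of a tuple we mean the Gram matrix of its components at levels greater than $t$. Any decreasing sequence of semidefinite matrices ending in zero is a sequence of tails: at each level, choose a tuple whose Gram matrix is the corresponding difference.

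By (3) and (6), we can therefore choose $(u;v)$ with Gram matrix $G$ and tails $\Lambda\Sigma_t\Lambda^T$, $0\le t\le k+1$. Since $(I,\,-C)\Lambda=0$, the tuple $f=u-Cv$ lies in $\mathcal K_0$. In an auxiliary space $\mathcal E$ with the same levels, choose tuples $w_Y$ with Gram matrix $D_Y(G)$ and tails $\Omega_{Y,t}$.

Fix a block $X$, and define two tuples in $\mathcal H\oplus\mathcal E$:

$$p=(u_X\oplus0;\ v_{X^T}\oplus w_{X^T}),\qquad q=(v_X\oplus w_X;\ u_{X^T}\oplus0).$$

By (5) they have the same Gram matrix, which we denote by $\mathcal P_{-1}=\mathcal Q_{-1}$. Their tails are $\mathcal P_t=\mathcal P_X(S_t)$ and $\mathcal Q_t=\mathcal Q_X(S_t)$.

**An intermediate sequence.** Call $t\in\{1,\dots,k\}$ *forward* if $Z_t=X$ and *backward* if $Z_t=X^T$. For symmetric $X$ the two notions coincide. We construct a decreasing sequence $\Gamma_t$, with $\Gamma_{-1}=\mathcal P_{-1}$ and $\Gamma_{k+1}=0$, such that

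$$\mathcal P_t,\mathcal Q_t\preceq\Gamma_t\ \text{ for all }t,\qquad\Gamma_t\preceq\mathcal P_{t-1}\ \text{ for forward }t,\qquad\Gamma_t\preceq\mathcal Q_{t-1}\ \text{ for backward }t.$$

Note that $\mathcal P_{X^T}$ and $\mathcal Q_{X^T}$ are $\mathcal Q_X$ and $\mathcal P_X$ with their two halves interchanged. For general $X$, take $\Gamma_t=\mathcal P_{t-1}$ at forward times and $\Gamma_t=\mathcal Q_{t-1}$ at backward times. The required inequalities then follow from (3). For symmetric $X$, take the matrix $\pi_X(\Gamma)$ of (3). Two of the inequalities are in (3), and conjugation by $E$ gives the other two. At the remaining times $0\le t\le k$, take $\Gamma_t=\Gamma_{t-1}$. The sequence decreases because $\mathcal P_{t-1},\mathcal Q_{t-1}\preceq\Gamma_{t-1}$.

**A network.** Take nodes $\mathsf a_t,\mathsf h_t,\mathsf b_t$ for $0\le t\le k+1$. The level-$t$ component of $p$ enters at $\mathsf a_t$, carrying $\mathcal P_{t-1}-\mathcal P_t$. The level-$t$ component of $q$ leaves at $\mathsf b_t$, carrying $\mathcal Q_{t-1}-\mathcal Q_t$. Add the following edges, each carrying the semidefinite matrix shown.

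| | first edge | second edge |
|---|---|---|
| $t$ not forward | $\mathsf a_{t-1}\to\mathsf a_t$: $\ \Gamma_{t-1}-\mathcal P_{t-1}$ | $\mathsf a_t\to\mathsf h_t$: $\ \Gamma_{t-1}-\Gamma_t$ |
| $t$ forward | $\mathsf a_{t-1}\to\mathsf h_t$: $\ \Gamma_{t-1}-\mathcal P_{t-1}$ | $\mathsf a_t\to\mathsf h_t$: $\ \mathcal P_{t-1}-\Gamma_t$ |

For $t=0$ the first edge would carry zero and is omitted. Add also the mirror images of these edges: reverse the arrows and replace $\mathsf a$, $\mathcal P$ and "forward" by $\mathsf b$, $\mathcal Q$ and "backward".

The network is acyclic, and inflow equals outflow at every node. At $\mathsf h_t$ both are $\Gamma_{t-1}-\Gamma_t$. At $\mathsf a_t$ both are $\mathcal P_{t-1}-\mathcal P_t$ if $t$ is forward, and $\Gamma_{t-1}-\mathcal P_t$ otherwise. The nodes $\mathsf b_t$ are the mirror case.

**The block.** Give each internal edge its own Euclidean space, and a tuple in it whose Gram matrix is the matrix carried. By Lemma 1, at each node there is a contraction taking the direct sum of the incoming tuples to that of the outgoing tuples. Composing these in topological order gives a contraction $U$ on $\mathcal H\oplus\mathcal E$ with $Up=q$. It preserves the norm of each $p_j$, so $U^TUp=p$, that is, $U^Tq=p$.

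If $t$ is forward, paths from $\mathsf a_0,\dots,\mathsf a_{t-1}$ reach only nodes of index at most $t$. Hence $U$ maps levels at most $t-1$ into levels at most $t$. By the mirror argument, $U^T$ does so if $t$ is backward.

Let $X$ be the compression of $U$ to $\mathcal H$. It is a contraction with $Xu_X=v_X$ and $X^Tu_{X^T}=v_{X^T}$, and it satisfies the required inclusions. If the block is declared symmetric, these conditions are the same for $X$ and $X^T$, so we may replace $X$ by $\frac12(X+X^T)$. Doing this for each block proves the lemma. ∎

We next hide this instance by a random rotation. The argument is a variant of the simulation technique of Chewi et al. [3], which is also used in [2, 4, 17].

**Lemma 5.** *For every $k$, we have $\varepsilon_k^2\ge V_k$.*

*Proof.* Take the instance of Lemma 4, and let $N_0=\dim\mathcal H$. Identify $\mathbb R^N$ with $\mathcal H\otimes\mathbb R^\ell$, whose elements are $N_0\times\ell$ matrices. For a Haar orthogonal matrix $O$, consider the instance with blocks $O(X_i\otimes I)O^T$, solution $O(u_j\otimes e_1)$ and right-hand side $O(f_j\otimes e_1)$.

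Fix a method and its seed. We generate $O$ gradually, as an isometry on a growing subspace $\mathcal L$, by two operations.

1. Given $x\notin O\mathcal L$, draw a fresh standard Gaussian vector $g$. Map the normalized component of $g$ in $\mathcal L^\perp$ to the normalized component of $x$ in $(O\mathcal L)^\perp$.
2. Given $y\notin\mathcal L$, map its normalized component in $\mathcal L^\perp$ to a fresh uniform unit vector in $(O\mathcal L)^\perp$.

At the end we complete $O$ uniformly at random. Each operation samples one preimage or image with the law it has under a uniform completion. Hence the final $O$ is Haar, even when $x$ and $y$ depend on the past.

We maintain that after call $t$ the domain is

$$\mathcal L_t=\mathcal K_t\otimes e_1+\mathcal H\otimes\mathcal R_t,$$

where $\mathcal R_t$ is spanned by the rows of the Gaussian matrices $g$ drawn so far. Initially, operation 2 defines $O$ on $\mathcal L_0$, which determines the right-hand side.

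At call $t$, apply operation 1 to each chosen vector that is outside the current range. The preimages of the chosen vectors then lie in $\mathcal K_{t-1}\otimes e_1+\mathcal H\otimes\mathcal R_t$. By Lemma 4, $Z_t\otimes I$ maps this space into $\mathcal L_t$. Extending $O$ to $\mathcal L_t$ by operation 2 therefore determines the answers. Finally, apply operation 1 to the output vectors.

At most $ks+n$ Gaussian matrices are used, and we may take them in order from an independent list of that length. Let $\mathcal R$ be the span of all rows in the list. Then $O^T\hat u_j\in\mathcal K_k\otimes e_1+\mathcal H\otimes\mathcal R$. Projecting onto $\mathcal H_{k+1}\otimes\mathcal R^\perp$ gives

$$\|\hat u-O(u\otimes e_1)\|^2\ge\operatorname{tr}(C\Sigma_kC^T)\operatorname{dist}(e_1,\mathcal R)^2 .$$

The law of $\mathcal R$ is rotation invariant, so the last factor has mean at least $1-N_0(ks+n)/\ell$. Average over the seed, bound the average over $O$ by the supremum, and let $\ell\to\infty$. ∎

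**Theorem 1.** *For every structure (2), every prescribed sequence of symbols and every $k\ge1$,*

$$\varepsilon_k^2=V_k .$$

*For each $\eta>V_k$, some deterministic linear recurrence with coefficients independent of the instance guarantees $\|\hat u-u\|^2\le\eta\|u\|^2$. It keeps $f$ and at most $3n$ further vectors between calls, and uses at most $n_Y+n_{Y^T}$ vectors in a call to $Y$.*

*Proof.* By Lemma 5 it suffices to construct the recurrence. Consider the homogeneous system in the semidefinite variables $G,S_t,\Gamma_t$ consisting of

* the inequalities (3) for $t=1,\dots,k$;
* the equations (5), each written as two inequalities;
* the inequalities (6);
* $\operatorname{tr}(C\Sigma_kC^T)\ge\eta\operatorname{tr}G^{uu}$.

It has no nonzero solution. Indeed, $\operatorname{tr}G^{uu}>0$ contradicts $\eta>V_k$, while $G^{uu}=0$ forces every variable to vanish by (6) and (3).

Apply Lemma 2. Let $\mathcal N_t,M_t,M_t'$ be the multipliers of the three inequalities (3) at step $t$. Let $R$ and $\omega_Y$ be those of (6), and $\lambda$ that of the last inequality. Set

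$$\mathcal W_t^-=\mathcal N_t+\mathcal P_{Z_t}^*(M_t),\qquad\mathcal W_t^+=\mathcal N_t+\mathcal Q_{Z_t}^*(M_t')\qquad(1\le t\le k),$$

and put $\mathcal W_0^+=(\Lambda^TR\Lambda,(\omega_Y))$ and $\mathcal W_{k+1}^-=(\lambda C^TC,0)$. Negativity of the coefficients of $S_t$ and $\Gamma_t$ means

$$\mathcal W_t^+\succ\mathcal W_{t+1}^-\quad(0\le t\le k),\qquad\pi_{Z_t}(M_t')\prec\pi_{Z_t}(M_t)\quad(1\le t\le k).\tag{8}$$

The coefficient of $G$ gives, for every nonzero $G\succeq0$ satisfying (5),

$$\langle R,G\rangle+\sum_Y\langle\omega_Y,D_Y(G)\rangle<\lambda\eta\operatorname{tr}G^{uu}.\tag{9}$$

Taking $G=\operatorname{diag}(I,0)$ shows that $\lambda>0$, so we may assume $\lambda=1$.

In any instance, $(u;v)=\Lambda v+(f;0)$. Thus $-R^{1/2}(f;0)$ is an estimate of $v$ with matrix $R^{1/2}\Lambda$. Its error is $\langle R,G\rangle$, where $G=\operatorname{Gram}(u;v)$. The zero tuple is an estimate of $u_Y$ of weight $\omega_Y$, with error $\langle\omega_Y,D_Y(G)\rangle$.

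By (9), we start with a family of weight $\mathcal W_0^+$ and error at most $\eta\|u\|^2$. By (8) and Lemma 3, the $k$ calls turn it into a family of weight $\mathcal W_k^+\succ(C^TC,0)$ with no larger error. Reduce this to an estimate of $v$ with matrix $C$, and add $f$. ∎

Suppose now that a *sweep* $Z_1,\dots,Z_m$ is repeated cyclically. Define

$$\rho_*=\max\Big\{\rho\ge0:\ \text{there are states }0\ne S_0\xrightarrow{Z_1}\cdots\xrightarrow{Z_m}S_m\ \text{ with }S_m\succeq\rho^2S_0\Big\}.\tag{10}$$

The value $\rho=0$ is feasible and no $\rho>1$ is. After normalizing $\operatorname{tr}S_0=1$, the maximum exists by compactness. For fixed $\rho$ the condition is a semidefinite feasibility problem whose size does not depend on $N$.

**Theorem 2.** *Assume that the sweep contains every symbol $Y_j$ of (2). Then $\lim_{k\to\infty}\varepsilon_{km}^{1/k}=\rho_*$. More precisely:*

*(i) There is $c>0$ such that $\varepsilon_{km}\ge c\rho_*^k$ for all $k\ge1$.*

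*(ii) For each $\rho>\rho_*$ there is a stationary linear iteration on $3n$ vectors, using one sweep per iteration, with $\|\hat u^{(k)}-u\|\le K\rho^k\|u\|$. Its coefficients and $K$ do not depend on the instance.*

*Proof.* (i) We may assume $\rho_*>0$. Take states attaining (10). Decreasing $S_m$ preserves (3), so we may assume $S_m=\rho_*^2S_0$.

We claim that $C\Sigma_0C^T\ne0$. Otherwise $C\Sigma_tC^T=0$ for all $t$. At a call to $Y$, the leading block of $\mathcal Q_Y(S_t)\preceq\mathcal P_Y(S_{t-1})$ then gives $I_Y\Sigma_tI_Y^T=0$ and $\Omega_{Y,t}=0$. All the $Y_j$ are called and the states decrease, so $S_m=0$. This is a contradiction.

The matrix $G=\frac1n\operatorname{diag}(I,\frac12I)$ satisfies (5), and $G$ and all $D_Y(G)$ are positive definite. Hence $(G,\delta S_0)$ is a start for some $\delta>0$. Repeat the chain $k$ times, multiplying it by $\rho_*^2$ after each sweep. This gives $V_{km}\ge\delta\rho_*^{2k}\operatorname{tr}(C\Sigma_0C^T)$, and Lemma 5 applies.

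(ii) The inequalities (3) for one sweep, together with $S_m\succeq\rho^2S_0$, have no nonzero solution. Apply Lemma 2, and let $\mathcal W=(W,(\omega_Y))$ be the multiplier of the last inequality. We obtain (8) with $k=m$ and

$$\mathcal W_0^+=\rho^2\mathcal W,\qquad\mathcal W_{m+1}^-=\mathcal W.\tag{11}$$

In particular $\mathcal W\succ0$. The iteration stores $n$-tuples $\hat v$ and $\hat s$, and the products $Y_j\hat s_j$. Put

$$\Phi=\|\hat v-v\|_W^2+\sum_Y|\omega_Y^{1/2}(\hat s_Y-u_Y)|_Y^2 .$$

Multiplying the stored tuples by the corresponding blocks of $\rho\mathcal W^{1/2}$ gives a family of weight $\rho^2\mathcal W$ and error $\rho^2\Phi$. By Lemma 3, one sweep turns it into a family with matrices $\mathcal W^{1/2}$ and no larger error. Multiplying by $\mathcal W^{-1/2}$ gives the new stored tuples, with $\Phi_{\rm new}\le\rho^2\Phi$.

Every sweep uses the same coefficients. Start from zero, where $\Phi\le2\|\mathcal W\|_2\|u\|^2$, and output $\hat u=C\hat v+f$. ∎

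## 4 The parameterized iteration

In this section $n=d$, $Y_j=X_j$, and the sweep is $X_1,\dots,X_d$. Let $c_j^T$ be the $j$-th row of $C$, let $e_j$ be the $j$-th unit vector, and put $F_j=e_je_j^T-c_jc_j^T$.

For $0<\rho<1$, parameters $\nu_j,a_j$ are called *admissible* if $\nu_j\ge0$, $|a_j|\le\rho$, and $a_j=0$ for general blocks. Define

$$p_i=c_i-a_ie_i,\qquad q_i=e_i-a_ic_i,\qquad m_i=\frac{\nu_i}{1-a_i^2},\qquad\theta_i=\frac{1-\rho^2}{1-a_i^2},$$

$$W_i=\frac1{\rho^{-2}-1}\Big(\rho^{-2}\sum_{j\le i}\nu_jF_j+\sum_{j>i}\nu_jF_j\Big),\qquad0\le i\le d.$$

The condition on the parameters is

$$W_{i-1}\succ m_ip_ip_i^T,\qquad i=1,\dots,d.\tag{12}$$

**Algorithm 1.** Start with $\hat v=0$ and $s_i=s_i'=0$. In each sweep, for $i=1,\dots,d$:

1. Set $y=c_i^T\hat v+f_i$ and $r=y-a_i(\hat v_i-s_i')$.
2. Compute $r'=X_ir$.
3. Replace $\hat v$ by $\hat v+m_i(W_i^{-1}q_i)\otimes\big(r'-\hat v_i+a_i(y-s_i)\big)$.
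4. If $X_i$ is symmetric, replace $(s_i,s_i')$ by $(1-\theta_i)(s_i,s_i')+\theta_i(r,r')$.

Each step costs one product and $O(d)$ vector updates. The approximate solution is $C\hat v+f$.

**Theorem 3.** *In the setting of this section, let $0<\rho<1$. Admissible parameters satisfying (12) exist if and only if $\rho>\rho_*$. For such parameters, the error of Algorithm 1 after $k$ sweeps is $O(\rho^k)$. This bound remains true if the general blocks are replaced by nonlinear nonexpansive maps for which (2) has a solution.*

*Proof.* **Convergence.** Assume (12). Since $q_iq_i^T-p_ip_i^T=(1-a_i^2)F_i$, we have

$$W_i=B_i+m_iq_iq_i^T,\qquad B_i:=W_{i-1}-m_ip_ip_i^T\succ0,\qquad W_0=\rho^2W_d.$$

At step $i$, let $z=\hat v-v$, $g=r-u_i$, $h_i=s_i-u_i$ and $\zeta=r'-v_i-a_ih_i$. Step 3 gives $z_{\rm new}=W_i^{-1}(B_iz+m_iq_i\otimes\zeta)$. The matrix $W_i^{-1/2}(B_i^{1/2},\ \sqrt{m_i}\,q_i)$ has orthonormal rows, so

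$$\|z_{\rm new}\|_{W_i}^2\le\|z\|_{B_i}^2+m_i\|\zeta\|^2=\|z\|_{W_{i-1}}^2+m_i\big(\|\zeta\|^2-\|p_i^Tz\|^2\big).$$

For a general block, linear or not, $p_i^Tz=g$ and $\|\zeta\|\le\|g\|$. The last term is then nonpositive.

For a symmetric block, $s_i'=X_is_i$ throughout. Hence $p_i^Tz=g-a_iX_ih_i$ and $\zeta=X_ig-a_ih_i$. By (4), the last term equals $m_i(a_i^2|h_i|_{X_i}^2-|g|_{X_i}^2)$. Put $\omega_i=m_i/\theta_i=\nu_i/(1-\rho^2)$. Since $0<\theta_i\le1$, convexity gives

$$\omega_i|h_{i,\rm new}|_{X_i}^2\le(\omega_i-m_i)|h_i|_{X_i}^2+m_i|g|_{X_i}^2.$$

Adding, and using $\omega_i-m_i+m_ia_i^2=\rho^2\omega_i$, we get

$$\|z_{\rm new}\|_{W_i}^2+\omega_i|h_{i,\rm new}|_{X_i}^2\le\|z\|_{W_{i-1}}^2+\rho^2\omega_i|h_i|_{X_i}^2 .$$

Therefore each sweep multiplies $\|z\|_{W_d}^2+\sum\omega_i|h_i|_{X_i}^2$ by at most $\rho^2$, the sum being over the symmetric blocks. This proves the error bound, and Theorem 2(i) gives $\rho\ge\rho_*$. The inequalities (12) are strict, so they persist when $\rho$ and the $|a_i|$ are decreased slightly. Hence $\rho>\rho_*$.

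**Existence of parameters.** Let $\rho>\rho_*$, and take multipliers satisfying (8) and (11). Adding $\pi_{X_i}(M_i-M_i')$ to $M_i'$ only increases $\mathcal W_i^+$. We may therefore assume $\pi_{X_i}(M_i')=\pi_{X_i}(M_i)$ while keeping $\mathcal W_i^+\succ\mathcal W_{i+1}^-$.

Let $\widetilde W_i$ be the first block of $\mathcal W_i^+$. We find admissible parameters such that

$$\widetilde W_{i-1}\succ m_ip_ip_i^T,\qquad\widetilde W_i\preceq\widetilde W_{i-1}+\nu_iF_i.\tag{13}$$

For a general block, $M_i=M_i'$ is a scalar, and we take $\nu_i=M_i$ and $a_i=0$.

For a symmetric block, drop the index on $M,M',\nu,a$. The $2\times2$ matrices $M$ and $M'$ have the same trace and the same off-diagonal entry. With $\nu=M_{11}'-M_{22}$, this gives

$$M-\nu\operatorname{diag}(1,-1)=EM'E\succeq0,\tag{14}$$

and the second inequality in (13) follows.

Let $\omega$ be the $X_i$-entry of $\mathcal W_0^+$. During the sweep this entry can increase only at step $i$, and then by at most $\nu$. Thus $\omega>M_{22}$ and $\omega+\nu>\rho^{-2}\omega$, so

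$$\nu>(\rho^{-2}-1)M_{22}\ge0.\tag{15}$$

We have $2|M_{12}|<\operatorname{tr}M$, because equality would make the determinant in (14) equal to $-\nu^2$. Hence some $a\in(-1,1)$ satisfies $(1+a^2)M_{12}+a\operatorname{tr}M=0$. With $\xi=(1,-a)^T$ and $\xi'=(-a,1)^T$, this equation says that

$$M=\beta\xi\xi^T+\beta'\xi'\xi'^T\qquad\text{for some }\beta,\beta'\ge0.$$

Also $(1-a^2)\operatorname{diag}(1,-1)=\xi\xi^T-\xi'\xi'^T$. So (14) gives $\beta\ge\nu/(1-a^2)=m_i$, and $M\succeq m_i\xi\xi^T$. Since $\widetilde W_{i-1}\succ P_{X_i}^TMP_{X_i}$, the first inequality in (13) follows. Moreover $M_{22}\ge\nu a^2/(1-a^2)$, and (15) gives $|a|<\rho$.

Finally, (13) and $\rho^{-2}\widetilde W_0\prec\widetilde W_d$ imply

$$\rho^{-2}\widetilde W_i\preceq\widetilde W_d+\rho^{-2}\sum_{j\le i}\nu_jF_j\preceq\widetilde W_i+\sum_{j>i}\nu_jF_j+\rho^{-2}\sum_{j\le i}\nu_jF_j .$$

Thus $\widetilde W_i\preceq W_i$, and (12) follows from (13). ∎

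**Remark 1.** In this section $\rho_*$ remains the optimal factor if we require $f_1=\dots=f_d$. To see this, use in the proof of Theorem 2(i) a multiple of $G=\frac12\Lambda\Lambda^T+(\mathbf 1;0)(\mathbf 1;0)^T$, where $\mathbf 1$ is the vector of ones. Condition (5) is automatic, $D_{X_j}(G)>0$, and the Gram matrix of $f$ is a multiple of $\mathbf 1\mathbf 1^T$.

We now solve (12) for the system

$$x=\sum_{i=1}^d\sigma_iX_ix+f_0,\qquad\sigma_i>0,\qquad\sigma=\sum_i\sigma_i<1.\tag{16}$$

This is (2) with all $u_i=x$, all $f_i=f_0$ and all $c_i=(\sigma_1,\dots,\sigma_d)^T$.

**Theorem 4.** *For (16) with the sweep $X_1,\dots,X_d$, the optimal factor is $\rho_*=e^{-\tau}$, where $\tau$ is the unique positive root of the following equation.*

*(i) If all blocks are symmetric and $\sigma_i=\sigma/d$:*
$$\sigma\sinh\tau=d\tanh(\tau/d).$$

*(ii) If all blocks are general and $\sigma_i=\sigma/d$:*
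$$2\sigma\sinh\tau=d\,(1-e^{-2\tau/d}).$$

*(iii) If $d=2$ and both blocks are symmetric:*
$$\cosh\tau=1+\frac{1-\sigma}{\max(\sigma_1,\sigma_2)}.$$

*Proof.* The roots in (i) and (ii) exist and are unique because $\sinh y/y$ increases from $1$ to infinity, while $\tanh y/y$ and $(1-e^{-y})/y$ decrease from $1$.

For any $\tau>0$ put $\rho=e^{-\tau}$ and $\kappa=e^{2\tau/d}$. For $\xi=(\xi_0,\dots,\xi_{d-1})$ let $\bar\xi=\frac\sigma d\sum_j\xi_j$ and

$$\phi_a(\xi)=\sum_{j=0}^{d-1}\kappa^j(\xi_j^2-\bar\xi^2)-(\rho^{-2}-1)\frac{(\bar\xi-a\xi_0)^2}{1-a^2}.$$

We use two observations about the case $\sigma_i=\sigma/d$.

(a) Take $\nu_i=\kappa^i$ and $a_i=a$. After a cyclic shift of the coordinates, each inequality in (12) says that $\phi_a$ is positive definite.

(b) Take any admissible parameters, and extend them by $\nu_{i+d}=\rho^{-2}\nu_i$. Evaluate the form $(\rho^{-2}-1)(W_{i-1}-m_ip_ip_i^T)$ at the cyclic shift of $\xi$ that has $\xi_0$ in position $i$. Multiply by $\kappa^{-i}$ and sum over $i$. Since $\kappa^{-i}\nu_i$ has period $d$, the sum is $\sum_i\kappa^{-i}\nu_i\phi_{a_i}(\xi)$. So (12) is impossible if some $\xi\ne0$ has $\phi_a(\xi)\le0$ for every admissible $a$.

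For (i), substitute $\xi_0=d\bar\xi/\sigma-\sum_{j\ge1}\xi_j$ and complete squares:

$$\phi_\rho(\xi)=\sum_{j=1}^{d-1}\kappa^j\Big(\xi_j-\frac{\bar\xi}{\rho\kappa^j}\Big)^2+\frac2\rho\Big(\frac d\sigma-\frac{\sinh\tau}{\tanh(\tau/d)}\Big)\bar\xi^2 .$$

If $\tau$ is below the root, this is positive definite, so $\rho>\rho_*$ by (a) and Theorem 3. At the root it vanishes for $\bar\xi=1$ and $\xi_j=1/(\rho\kappa^j)$, $j\ge1$. Summing the geometric series gives $\xi_0=\cosh\tau$. The function $(1-a\cosh\tau)/\sqrt{1-a^2}$ is positive and decreasing on $[-\rho,\rho]$. Hence $\phi_a(\xi)\le\phi_\rho(\xi)=0$ there, and (b) gives $\rho\le\rho_*$.

For (ii), only $a=0$ is admissible, and

$$\phi_0(\xi)=\sum_{j=0}^{d-1}\kappa^j\xi_j^2-\bar\xi^2\sum_{j=1}^d\kappa^j.$$

By the Cauchy–Schwarz inequality, this is positive definite exactly when

$$\frac{\sigma^2}{d^2}\sum_{j=1}^d\kappa^j\sum_{j=0}^{d-1}\kappa^{-j}=\Big(\frac{2\sigma\sinh\tau}{d(1-e^{-2\tau/d})}\Big)^2<1.$$

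The result follows from (a), (b) and Theorem 3.

For (iii), assume $\sigma_1\ge\sigma_2$. Take $a_1=a_2=\rho$, $\nu_1=\sigma_1$ and $\nu_2=\sigma_2/\rho$. With $\bar\xi=\sigma_1\xi_1+\sigma_2\xi_2$, the form $W_0-m_1p_1p_1^T$ is a positive multiple of

$$\sigma_2(\xi_2-\bar\xi)^2+2(1-\sigma_2-\sigma_1\cosh\tau)\bar\xi^2 .$$

The second form in (12) is a positive multiple of the same expression with the indices interchanged. Both are positive definite when $\tau$ is below the stated root. For the converse, restrict to instances with $X_2=I$. This is case (i) with $d=1$ and coefficient $\sigma_1/(1-\sigma_2)$, whose root is the stated one. ∎

## 5 Examples

The values below come from the formulas of Theorem 4. Cost is measured in products with the blocks.

**Example 1 (the PBS setting).** Let $A_1^TA_1=R^TR$ be the Cholesky factorization. For $0<\mu<1$, the matrix $X=\frac2\mu R^{-T}A_2^TA_2R^{-1}-I$ is a symmetric contraction, and a product with it costs one PBS step. In the variable $Rx$, the normal equations of (1) become (16) with $d=1$ and $\sigma=\mu/(2-\mu)$. Theorem 4 returns the classical Chebyshev factor

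$$\rho_*=\frac{1-\sqrt{1-\mu}}{1+\sqrt{1-\mu}}=\alpha_{opt}-1.$$

For $\mu=0.4976$, as in [15, Example 1], this is $0.1704$, against $0.2912$ for PBS.

**Example 2 (ILS without a factorization).** Split the rows of $A$ into $d$ groups of constant sign, so that $A^TJA=H_1+\dots+H_d$ with each $H_i$ positive or negative semidefinite. Suppose that the spectrum of $H_i$ lies in an interval $[\ell_i,\ell_i+w_i]$ of the corresponding sign, with $w_i>0$, and that $\ell=\sum\ell_i>0$. A call is a product with one $H_i$. With $w=\sum w_i$, the normal equations become (16) with $\sigma_i=w_i/(2\ell+w)$.

A step of the conjugate gradient method uses the same products as one sweep. Its worst-case factor $e^{-\tau}$ satisfies $\cosh\tau=1+2\ell/w$. For $H_1=A_1^TA_1$ and $H_2=-A_2^TA_2$, the optimal factor satisfies

$$\cosh\tau=1+\frac{2\ell}{\max(w_1,w_2)}.$$

Thus, for a given $\ell$, the narrower spectral interval has no effect on the optimal factor.

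For $d$ equal widths and $\gamma=1-\sigma\to0$, Theorem 4(i) gives

$$\tau\sim\sqrt{\frac{6d^2\gamma}{d^2+2}}.$$

The optimal rate is then asymptotically $\sqrt{3d^2/(d^2+2)}$ times the worst-case rate of conjugate gradients. The order $\sqrt\gamma$ agrees with the deterministic lower bound of Woodworth and Srebro [19] for sums of convex functions.

**Example 3 (acceleration without symmetry).** Take (16) with general blocks and $\sigma_i=\sigma/d$. The average of the blocks can be any contraction. By Theorem 4(ii) with $d=1$, no method based on products with the assembled matrix, GMRES included, has a worst-case factor below $\sigma$. Such methods need of order $d/\gamma$ block products per digit.

When the blocks are used one at a time, Theorem 4(ii) gives, uniformly in $d$ as $\gamma\to0$,

$$\gamma\sim\frac\tau d+\frac{\tau^2}6 .$$

The optimal asymptotic number of block products per digit is therefore

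$$\Theta\Big(\frac1\gamma+\frac d{\sqrt\gamma}\Big).$$

For $d\ge\gamma^{-1/2}$, the number of sweeps per digit falls from order $1/\gamma$ to order $1/\sqrt\gamma$. By Theorem 3 the same holds for nonlinear nonexpansive maps. Table 1 illustrates Examples 2 and 3.

*Table 1. Optimal factor per sweep for (16) with $\sigma=0.999$ and equal $\sigma_i$. The column $d=1$ is also the optimal factor for the assembled matrix.*

| | $d=1$ | $d=2$ | $d=10$ | $d=100$ |
|---|---|---|---|---|
| symmetric blocks | 0.956 | 0.939 | 0.926 | 0.925 |
| general blocks | 0.999 | 0.998 | 0.990 | 0.948 |

## 6 Conclusions

For systems with independently bounded blocks and a prescribed order of products, we have determined the least worst-case error of all methods. For a cyclic order, stationary iterations on a fixed number of vectors approach the optimal factor, and their coefficients come from a small semidefinite problem.

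The results are worst-case statements in unrestricted dimension, so an adaptive method may still be faster on a particular system. They do not cover inequalities that couple separately applied blocks, lower bounds on singular values of general blocks, or an order of calls chosen adaptively or at random. Rounding errors have not been analysed.
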